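# The Query Complexity of Graph Minimum Mean Factor Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum mean factor distance (MMFD) of Fan (2025) has a closed form, but its existing algorithms read every entry of both adjacency matrices. We determine, up to logarithmic factors, how many entries must be read to estimate MMFD within additive error $\varepsilon$ with probability $2/3$, for $n$-node graphs with weights in $[0,1]$. The answer is $\min\{n^2,\varepsilon^{-4}\}$ for adaptive algorithms, $\min\{n^2,\varepsilon^{-6}\}$ for non-adaptive algorithms, and $\min\{n^2,\varepsilon^{-8}\}$ for algorithms that sample an induced subgraph. Thus the number of queries need not grow with the graphs at fixed accuracy, whereas at accuracy $n^{-1/2}$ no algorithm improves on reading the whole input by more than logarithmic factors. The lower bounds hold for unweighted graphs. The first two come from random graphs whose spectra encode a path of logarithmic length. MMFD depends on the parity of this length, which few queries cannot reveal.

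## 1. Introduction

Comparing two graphs is a basic step in graph search and clustering, and its cost limits the size of the data one can handle. Fan (2025) proposed MMFD, which aligns factors of the two adjacency matrices by a rotation and compares their means. On $n$-node graphs it takes $O(n^3)$ time, and its rank-$d$ version $\mathrm{MMFD_{LR}}$ takes $O(n^2\log d+d^2n)$ time. Since efficiency is a main attraction of MMFD, we ask how far the quadratic term can be reduced.

The closest earlier work concerns eigenvalues. Bhattacharjee et al. (2021) approximated the spectrum of a bounded symmetric matrix from a random submatrix, and obtained better errors given a sampler that picks rows in proportion to their degrees. Swartworth & Woodruff (2024) showed that $\tilde O(\varepsilon^{-4})$ non-adaptive queries give all eigenvalues within $\varepsilon n$, and noted a nearly matching non-adaptive lower bound. Menand et al. (2026) gave dimension-free bounds under row-norm sampling. These results do not settle our question. MMFD depends on the eigenvectors as well, and it involves a square root that magnifies errors on sparse graphs. Moreover, we are given no sampler.

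The role of adaptivity has been studied in property testing. Goldreich & Trevisan (2003) showed that an adaptive graph tester can be replaced by one that samples an induced subgraph, at quadratic cost. Polynomial gaps between adaptive and non-adaptive testers were found by Goldreich & Ron (2011) and Goldreich & Wigderson (2021). For a weak signal hidden in random edges, adaptivity is an obstacle to lower bounds. For instance, the bounds of He (2026) for estimating the maximum cut are quartic in $1/\varepsilon$ for non-adaptive algorithms but cubic for adaptive ones.

To our knowledge, the query complexity of MMFD has not been studied. Our contributions are as follows.

- We give estimators of MMFD whose query counts do not depend on $n$.
- We construct two distributions of graphs that MMFD separates and that even adaptive queries can hardly distinguish.
- We deduce matching bounds, up to logarithmic factors, in three access models (Table 1). The adaptive and non-adaptive lower bounds extend to $\mathrm{MMFD_{LR}}$ of rank $d\ge 2\log n$.

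| Access | Entries needed | Nearly quadratic when |
|---|---|---|
| Adaptive | $\tilde\Theta(\min\{n^2,\varepsilon^{-4}\})$ | $\varepsilon\le n^{-1/2}$ |
| Non-adaptive | $\tilde\Theta(\min\{n^2,\varepsilon^{-6}\})$ | $\varepsilon\le n^{-1/3}$ |
| Induced subgraph | $\tilde\Theta(\min\{n^2,\varepsilon^{-8}\})$ | $\varepsilon\le n^{-1/4}$ |

Table 1: Worst-case cost of estimating MMFD within $\varepsilon$, for weights in $[0,1]$. The notation $\tilde\Theta(T)$ hides powers of $\log T$.

## 2. Methodology

### 2.1. Motivation and Main Result

Let $G$ have a symmetric self-looped adjacency matrix $\mathbf A\in[0,1]^{n\times n}$. For any real matrix $\mathbf Y$, write $|\mathbf Y|=(\mathbf Y^\top\mathbf Y)^{1/2}$ and $\Psi(\mathbf Y,\mathbf x)=\mathbf x^\top|\mathbf Y|\mathbf x$. Put
$$\mathbf W=\mathbf A/n,\qquad \mathbf u=\mathbf 1/\sqrt n,\qquad g(G)=\sqrt{\Psi(\mathbf W,\mathbf u)}.$$
Theorem 2.4 of Fan (2025) states that
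$$\mathrm{MMFD}(G_1,G_2)=|g(G_1)-g(G_2)|.$$
Since $|\mathbf W|\succeq\mathbf W$, the density $p=\mathbf u^\top\mathbf W\mathbf u$ satisfies
$$\|\mathbf W\|_F^2\le p\le g(G)^2\le1.\tag{1}$$
The complete graph $K_n$ has $g=1$, so $\mathrm{MMFD}(G,K_n)=1-g(G)$. The task is therefore to estimate $g$.

Throughout, $\|\cdot\|$ is the spectral or Euclidean norm, logarithms are natural, and $c,C$ are positive absolute constants that may change between uses.

**Definition 2.1.** An *$\varepsilon$-estimator* is a randomized algorithm that reads entries of two adjacency matrices and, on every input, returns their MMFD within $\varepsilon$ with probability at least $2/3$. It is *adaptive* if its queries may depend on earlier answers, and *non-adaptive* otherwise. A *subgraph* estimator chooses a set of nodes in each graph in advance and reads exactly the entries among those nodes. The cost is the worst-case number of entries read.

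**Theorem 2.2** (Query complexity). *Let $n$ and $1/\varepsilon$ exceed a suitable absolute constant. Let $T=\min\{n^2,\varepsilon^{-a}\}$, where $a=4,6,8$ for adaptive, non-adaptive and subgraph estimators respectively. The least cost $Q^*$ of an $\varepsilon$-estimator for $n$-node graphs with weights in $[0,1]$ satisfies*
$$cT/\log^{40}T\le Q^*\le CT\log^{15}T.$$
*The lower bounds hold even if one graph is unweighted and the other is $K_n$.*

### 2.2. Sampling as a Rotation

The functional $\Psi$ is invariant under rotations: for orthogonal $\mathbf R,\mathbf R'$,
$$\Psi(\mathbf R'\mathbf Y\mathbf R,\mathbf R^\top\mathbf x)=\Psi(\mathbf Y,\mathbf x).\tag{2}$$
Our estimators rest on the fact that importance sampling acts almost as a rotation.

**Lemma 2.3.** *Let $\mathbf Z\in\mathbb R^{k\times n}$, $k\le n$, have columns $\mathbf z_v$. Let $\eta>0$, $\pi_v\in(0,1]$ and $\sum_v\pi_v\le M$, where $M\ge3$. Suppose that $\|\mathbf z_v\|^2\le\eta^2\pi_v$ outside a set $X$ with*
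$$\sum_{v\in X}\pi_v\le10^{-3},\qquad\sum_{v\in X}\|\mathbf z_v\|^2\le\eta^2.$$
*Let $\mathbf D$ be diagonal, with independent entries equal to $1/\pi_v$ with probability $\pi_v$ and to $0$ otherwise. With probability at least $0.99$, some orthogonal $\mathbf R$ satisfies*
$$\|\mathbf Z\mathbf D^{1/2}\mathbf R-\mathbf Z\|\le C\eta\log^2M.$$

The proof controls each spectral scale separately, an idea also used by Swartworth & Woodruff (2024).

### 2.3. Sampled MMFD

Following Bhattacharjee et al. (2021), we favor nodes of high degree. Estimating every candidate's degree accurately would be too expensive. Instead, Algorithm 1 tests many nodes cheaply for high degree and few nodes carefully for low degree.

Let $\ell=\log(1/\varepsilon)$ and $m=\lceil\ell^6/\varepsilon^2\rceil$. Replacing $\mathbf A$ by $\mathbf A\otimes\mathbf 1\mathbf 1^\top$ changes neither $p$ nor $g$, and queries to the new matrix can be simulated. So the algorithm may assume $n\ge m/\varepsilon^2$.

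**Algorithm 1** Estimation of $g(G)$

1. Let $\hat p$ be the mean of $\lceil100/\varepsilon^2\rceil$ independent uniform entries. Let $\rho$ be the smallest of $1,\frac12,\frac14,\dots$ that is at least $\min\{1,2(\hat p+\varepsilon^2)\}$.
2. The *levels* are $h=1,2,4,\dots,1/\rho$. Every node passes level $1$. Node $v$ passes level $h>1$ if the mean of $\lceil120\ell/(h\rho)\rceil$ independent uniform entries of its row is at least $h\rho$. Let $h_v$ be the highest level it passes, and let $\pi_v=mh_v/n$. No test is run yet.
3. Draw independent uniform $\tau_v,\tau'_v\in[0,1]$. Run the test of $v$ at level $h$ only if $\min\{\tau_v,\tau_v'\}\le mh/n$. These tests determine $V_1=\{v:\tau_v\le\pi_v\}$, $V_2=\{v:\tau'_v\le\pi_v\}$, and $h_v$ for all $v\in V_1\cup V_2$.
4. For $v\in V_1$ and $w\in V_2$, set $Y_{vw}=A_{vw}/(m\sqrt{h_vh_w})$ and $\hat u_w=1/\sqrt{mh_w}$.
5. Return $\hat g=\sqrt{\Psi(\mathbf Y,\hat{\mathbf u})}$.

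**Theorem 2.4.** *For sufficiently small $\varepsilon$ and any graph with weights in $[0,1]$, Algorithm 1, stopped after $O(\varepsilon^{-4}\ell^{12})$ queries, returns $g(G)$ within $C\varepsilon$ with probability at least $0.9$. The same guarantee is achieved non-adaptively with $O(\varepsilon^{-6}\ell^{15})$ queries, and from an induced subgraph with $O(\varepsilon^{-8}\ell^{12})$ queries.*

### 2.4. Graphs with a Hidden Path

Let $b>0$ be sufficiently small and $L=\lceil\log(1/b)\rceil$. Let $r$ be an even integer, put $s=r/n$, and assume
$$b\le s\le\tfrac12,\qquad r\ge b^{-2}L^9.\tag{3}$$
Set $\beta=sb/2$ and $q=\beta/\sqrt{s(1-s)}$, so that $q\le s$. For $\theta\in[0,1]$, let $\mathbf B$ be the symmetric matrix indexed by $0,\dots,L+1$ whose only nonzero entries on or above the diagonal are
$$B_{i,i+1}=b\quad(0\le i<L),\qquad B_{L,L+1}=\theta b.$$

**Definition 2.5.** An unweighted graph $G\sim\mathcal P_\theta$ is drawn as follows.

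1. Choose a uniform set $S$ of $r$ nodes. Give a uniform half of them the sign $z_v(0)=1$, and the others $z_v(0)=-1$.
2. For $v\in S$, draw $z_v(1),\dots,z_v(L+1)$ independently from the standard normal law conditioned on $[-L^2,L^2]$.
3. Given these labels, draw the edges independently. Join $v,w\in S$ with probability $(1+\omega_{vw})/2$, where $\omega_{vw}=\mathbf z_v^\top\mathbf B\mathbf z_w$. Join $v\in S$ and $w\notin S$ with probability $q(1+z_v(0))$. Join no other pairs.

These probabilities are valid because $2q\le1$ and $|\omega_{vw}|\le2b(L+2)L^4\le1/2$.

The indicator of the complement of $S$ and the successive label coordinates are nearly orthogonal vectors, on which $\mathbf W$ acts like $\beta$ times the adjacency matrix of a path. Changing $\theta$ from $0$ to $1$ lengthens this path by one node. A path has a zero eigenvalue exactly when its number of nodes is odd, and the absolute value in MMFD detects this.

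**Theorem 2.6** (Separation). *Under (3), there are numbers $g_0,g_1$ with $|g_0-g_1|\ge cb/L^2$ such that, for $\theta\in\{0,1\}$, a graph $G\sim\mathcal P_\theta$ satisfies $|g(G)-g_\theta|\le Cb/L^3$ with probability at least $0.99$.*

**Theorem 2.7** (Indistinguishability). *Assume (3) and let $Q=\lfloor b^{-4}L^{-16}\rfloor$. Suppose an algorithm is given $S$, the signs, and all entries with an endpoint outside $S$, and makes at most $Q$ adaptive queries to pairs inside $S$. Then its output distributions under $\mathcal P_0$ and $\mathcal P_1$ have total variation distance at most $C/L$.*

Taking $s$ constant gives the exponent $4$. Taking $s\approx b$ preserves the separation, but a non-adaptive query then lands inside $S$ with probability only about $b^2$. This gives the exponent $6$.

Chains that must be explored one coordinate at a time are classical in oracle lower bounds (Nemirovski & Yudin, 1983), and Jin et al. (2023) used cycles of different lengths to hide spectral information. Our proof of Theorem 2.7 uses Gaussian integration by parts to expand the derivative of the likelihood along trails, in a spirit similar to the path expansions of Sohn & Wein (2025). We handle adaptivity by an induction over partial derivatives, as in Kim & Vu (2000). The resulting Lemma A.1 is a relative of the Fourier bounds for decision trees of Tal (2020).

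### 2.5. Low-Rank MMFD

**Corollary 2.8.** *The adaptive and non-adaptive lower bounds of Theorem 2.2 also hold for $\mathrm{MMFD_{LR}}$, defined by the exact truncated SVD of any rank $d\ge2\log n$.*

Hence, at accuracy $n^{-1/2}$, lowering the rank to $2\log n$ still leaves a nearly quadratic cost.

## 3. Conclusion

Up to logarithmic factors, estimating MMFD costs $\varepsilon^{-4}$, $\varepsilon^{-6}$ or $\varepsilon^{-8}$ entries, depending on the access model, until this number reaches $n^2$. In particular, sampling an induced subgraph is quadratically worse than the best method on large graphs. Our bounds are worst-case bounds on adjacency-matrix queries. We have not optimized the logarithms, and we have not treated adjacency lists or the kernel generalization MFD.

## References

Achlioptas, D. and McSherry, F. Fast computation of low-rank matrix approximations. *Journal of the ACM*, 54(2), 2007.

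Bhattacharjee, R., Dexter, G., Drineas, P., Musco, C., and Ray, A. Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647, 2021.

Fan, J. Graph minimum factor distance and its application to large-scale graph data clustering. In *ICML*, 2025.

Goldreich, O. and Ron, D. Algorithmic aspects of property testing in the dense graphs model. *SIAM Journal on Computing*, 40(2), 2011.

Goldreich, O. and Trevisan, L. Three theorems regarding testing graph properties. *Random Structures & Algorithms*, 23(1), 2003.

Goldreich, O. and Wigderson, A. Non-adaptive vs adaptive queries in the dense graph testing model. In *FOCS*, 2021.

He, S. Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

Jin, Y., Musco, C., Sidford, A., and Singh, A. V. Moments, random walks, and limits for spectrum approximation. arXiv:2307.00474, 2023.

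Kato, T. Continuity of the map $S\mapsto|S|$ for linear operators. *Proceedings of the Japan Academy*, 49, 1973.

Kim, J. H. and Vu, V. H. Concentration of multivariate polynomials and its applications. *Combinatorica*, 20(3), 2000.

Menand, N., Waingarten, E., and Woodruff, D. P. Dimension-free $\ell_2^2$-sampling algorithms for eigenvalue estimation. arXiv:2612.02178, 2026.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Sohn, Y. and Wein, A. S. Sharp phase transitions in estimation with low-degree polynomials. In *STOC*, 2025.

Swartworth, W. and Woodruff, D. P. Tight sampling bounds for eigenvalue approximation. arXiv:2411.03227, 2024.

Tal, A. Towards optimal separations between quantum and randomized query complexities. In *FOCS*, 2020.

Tropp, J. A. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2), 2015.

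## A. Proof for Theorems

We use two published inequalities in the following forms.

**Kato's inequality** (Kato, 1973). If $\|\mathbf Y-\mathbf Y'\|\le\eta$, then
$$\big\||\mathbf Y|-|\mathbf Y'|\big\|\le C\eta\log(2+\|\mathbf Y\|/\eta).\tag{4}$$

**Matrix Bernstein inequality** (Tropp, 2015, Theorem 7.3.1). Let $\mathbf X$ be a sum of independent centered matrices of norm at most $\Delta$. Suppose that $\mathbb E\mathbf X\mathbf X^\top$ and $\mathbb E\mathbf X^\top\mathbf X$ have norm at most $\nu$ and trace at most $\kappa\nu$, where $\kappa\ge1$. For $0<\delta\le1/2$, with probability at least $1-\delta$,
$$\|\mathbf X\|\le C\sqrt{\nu\log(\kappa/\delta)}+C\Delta\log(\kappa/\delta).\tag{5}$$

### A.1. Proof for Theorem 2.2

*Proof.* For the upper bounds, either read all entries or apply Theorem 2.4 to both graphs with a rescaled $\varepsilon$. For the lower bounds, take the second graph to be $K_n$, so that the estimator returns $g(G)$ within $\varepsilon$.

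Suppose that (3) holds and $\varepsilon\le b/L^4$. By Theorem 2.6, choosing the nearer of $g_0,g_1$ identifies $\theta\in\{0,1\}$ with probability at least $2/3-0.01$. The output distributions under $\mathcal P_0$ and $\mathcal P_1$ are then at total variation distance at least $0.3$. In both choices of $b$ below, $L\le\log T$.

*Adaptive estimators.* Take $b=T^{-1/4}\log^5T$ and $r=2\lfloor n/4\rfloor$. Then $\varepsilon\le T^{-1/4}\le b/L^4$, $s\in[\frac13,\frac12]$, and
$$r\ge\sqrt T/3=b^{-2}(\log^{10}T)/3\ge b^{-2}L^9.$$
By Theorem 2.7, the cost exceeds $Q\ge cT/\log^{36}T$.

*Non-adaptive estimators.* Take $b=T^{-1/6}\log^4T$ and $r=2\lceil bn/2\rceil$. Then $\varepsilon\le T^{-1/6}\le b/L^4$, $s\in[b,2b]$, and $r\ge b\sqrt T=b^{-2}\log^{12}T$, so (3) holds. The queries are independent of $S$, and a pair of distinct nodes lies inside $S$ with probability at most $s^2$.

If the cost were at most $0.01Q/s^2$, more than $Q$ queried pairs would lie inside $S$ with probability at most $0.01$. Theorem 2.7 would then bound the total variation distance by $0.01+C/L<0.3$. Hence the cost exceeds $0.01Q/s^2\ge cT/\log^{40}T$.

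*Subgraph estimators.* The edgeless graph has $\mathbf A=\mathbf I$ and $g=n^{-1/2}$. Compare it with the complete bipartite graph between a uniform set of $h=\lceil(9\varepsilon)^4n\rceil\le n/2$ nodes and the remaining nodes. For this graph, $\mathbf u$ lies in the span of two eigenvectors of $\mathbf A$ with eigenvalues $1\pm\sqrt{h(n-h)}$. Thus
$$g^2\ge\frac{\sqrt{h(n-h)}-1}{n}\ge\frac14\sqrt{h/n}.$$
For $n\ge256$, the two values of $g$ differ by at least $\frac14(h/n)^{1/4}>2\varepsilon$. A set of $k$ nodes induces the same subgraph in both cases, except with probability at most $kh/n$. Therefore $k\ge n/(3h)\ge c\min\{n,\varepsilon^{-4}\}$, and the cost is at least $cT$. □

### A.2. Proof for Lemma 2.3

*Proof.* With probability at least $0.999$, no column in $X$ is sampled. Setting these columns to zero changes $\mathbf Z$ by at most $\eta$ in norm. It thus suffices to treat $X=\emptyset$ with failure probability $0.002$.

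Let $\mathbf H=\mathbf Z\mathbf Z^\top$ and $\hat{\mathbf H}=\mathbf Z\mathbf D\mathbf Z^\top$. We have $\mathbb E\operatorname{tr}\hat{\mathbf H}=\operatorname{tr}\mathbf H\le M\eta^2$. By Markov's inequality, $\|\hat{\mathbf H}-\mathbf H\|\le CM\eta^2$ with probability at least $0.999$.

For $y\ge\eta$, put $\mathbf a_v=(\mathbf H+y^2\mathbf I)^{-1/2}\mathbf z_v$ and
$$\mathbf X_y=\sum_v(D_{vv}-1)\mathbf a_v\mathbf a_v^\top=(\mathbf H+y^2\mathbf I)^{-1/2}(\hat{\mathbf H}-\mathbf H)(\mathbf H+y^2\mathbf I)^{-1/2}.$$
Each summand has norm at most $\eta^2/y^2$, and
$$\mathbb E\mathbf X_y^2\preceq(\eta^2/y^2)\,\mathbf H(\mathbf H+y^2\mathbf I)^{-1}.$$
So (5) applies with $\Delta=\nu=\eta^2/y^2$ and $\kappa=M$.

Let $y_0=C_0\eta\sqrt{\log M}$ for a large constant $C_0$. Take a union bound over the points $2^iy_0$ in $[y_0,My_0]$, and note that $\|\mathbf X_y\|$ is non-increasing in $y$. With probability at least $0.999$,
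$$\|\mathbf X_y\|\le C\eta\sqrt{\log M}/y\le\tfrac12\qquad\text{for all }y\in[y_0,My_0].$$

Consider $f(y)=y^2\|(\hat{\mathbf H}+y^2\mathbf I)^{-1}-(\mathbf H+y^2\mathbf I)^{-1}\|$. On this interval, $f(y)\le2\|\mathbf X_y\|$. For every $y>0$, we also have $f(y)\le\min\{1,CM\eta^2/y^2\}$. The identity
$$\sqrt x=\frac2\pi\int_0^\infty\Big(1-\frac{y^2}{x+y^2}\Big)dy\qquad(x\ge0)$$
now gives
$$\|\hat{\mathbf H}^{1/2}-\mathbf H^{1/2}\|\le\int_0^\infty f(y)\,dy\le y_0+C\eta\log^{3/2}M+\frac{C\eta^2}{y_0}\le C\eta\log^2M.$$

Finally, since $k\le n$, the SVD gives $\mathbf Z=\mathbf H^{1/2}\mathbf V$ and $\mathbf Z\mathbf D^{1/2}=\hat{\mathbf H}^{1/2}\hat{\mathbf V}$, where $\mathbf V$ and $\hat{\mathbf V}$ have orthonormal rows. Choose an orthogonal $\mathbf R$ with $\hat{\mathbf V}\mathbf R=\mathbf V$. □

### A.3. Proof for Theorem 2.4

*Proof.* By Chebyshev's inequality, $|\hat p-p|\le(p+\varepsilon^2)/2$ with probability at least $0.99$. In that case
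$$\max\{p,\varepsilon^2\}\le\rho\le6(p+\varepsilon^2).\tag{6}$$
Fix such a $\rho$ and let $\eta=\sqrt{\rho/m}$. For small $\varepsilon$, we have $\eta^2\ge\varepsilon^5$ and $\pi_v\le\varepsilon^{-5}/n$. For the analysis, draw the outcomes of all tests in advance, independently of $\tau$ and $\tau'$.

*Levels.* Let $d_v=\frac1n\sum_wA_{vw}$. By Chernoff's bounds, $v$ fails a level with $h\rho\le d_v/2$ with probability at most $\varepsilon^{20}$. It passes a level $h>1$ with $h\rho\ge2d_v$ with probability at most $\varepsilon^{20}$. Consequently,
$$\Pr(d_v>4\rho h_v)\le\varepsilon^{20},\qquad \mathbb Eh_v\le2+2d_v/\rho.$$
Since $p\le\rho$, we get $\mathbb E\sum_v\pi_v\le4m$. With probability at least $0.99$, each of $\sum_v\pi_v$, $|V_1|$ and $|V_2|$ is therefore at most $Cm$.

Given the levels, $\sum_{v\in V_1}A_{vw}/h_v$ is a sum of independent variables in $[0,1]$ with mean $md_w$. Call $w$ *exceptional* unless
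$$d_w\le4\rho h_w\qquad\text{and}\qquad\sum_{v\in V_1}A_{vw}/h_v\le8m\rho h_w.\tag{7}$$
As $m\rho\ge\ell^6$, Chernoff's bound shows that a node is exceptional with probability at most $2\varepsilon^{20}$. Thus, with probability at least $0.99$, at most $\varepsilon^{15}n$ nodes are exceptional. Any set of this size meets the conditions on $X$ in Lemma 2.3, provided the squared column norms are at most $C/n$.

Let $\mathbf D$ and $\mathbf D'$ be the sampling matrices of $V_1$ and $V_2$. Zero rows and columns do not affect $\Psi$, and we delete them when convenient.

*Rows.* Row $v$ of $\mathbf W$ has squared norm at most $d_v/n\le1/n$. Under the first condition in (7), which does not involve $V_1$, this is at most $4\eta^2\pi_v$. Apply Lemma 2.3 to $\mathbf W^\top$, conditionally on the levels. By (1), (2) and (4), the matrix $\mathbf Y_1=\mathbf D^{1/2}\mathbf W$ satisfies
$$|\Psi(\mathbf Y_1,\mathbf u)-g^2|\le C\eta\ell^3,\qquad\|\mathbf Y_1\|\le\sqrt\rho+C\eta\ell^2\le2\sqrt\rho.$$

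*Columns.* Condition also on $V_1$. Form $\mathbf Z$ by appending the row $\sqrt\rho\,\mathbf u^\top$ to the at most $Cm<n$ sampled rows of $\mathbf Y_1$. Column $w$ of $\mathbf Z$ has squared norm at most
$$\frac1{nm}\sum_{v\in V_1}\frac{A_{vw}}{h_v}+\frac\rho n.$$
This is always at most $C/n$, and it is at most $9\eta^2\pi_w$ under (7). Since $\mathbf Y=\mathbf Y_1\mathbf D'^{1/2}$ and $\hat{\mathbf u}=\mathbf D'^{1/2}\mathbf u$, Lemma 2.3 gives a single orthogonal $\mathbf R$ with
$$\|\mathbf Y\mathbf R-\mathbf Y_1\|\le C\eta\ell^2,\qquad\|\mathbf R^\top\hat{\mathbf u}-\mathbf u\|\le C\eta\ell^2/\sqrt\rho\le1.$$
Using (2), (4) and $\|\mathbf Y_1\|\le2\sqrt\rho$, we obtain $|\Psi(\mathbf Y,\hat{\mathbf u})-\Psi(\mathbf Y_1,\mathbf u)|\le C\eta\ell^3$. Hence
$$|\hat g^2-g^2|\le C\eta\ell^3\le C\varepsilon\sqrt\rho.\tag{8}$$
By (1) and (6), $\sqrt\rho\le C(g+\varepsilon)$. If $g\ge\varepsilon$, divide (8) by $\hat g+g$. Otherwise, use $|\hat g-g|^2\le|\hat g^2-g^2|$. In both cases $|\hat g-g|\le C\varepsilon$.

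*Adaptive cost.* In expectation, at most $2mh$ nodes are tested at level $h$. All tests together thus cost $O(m\ell^2/\varepsilon^2)$ expected queries. Step 4 costs $O(m^2)$ on the event above. By Markov's inequality, a budget of $O(\varepsilon^{-4}\ell^{12})$ adds at most $0.01$ to the failure probability.

*Non-adaptive version.* Run Step 3 for each of the $O(\ell)$ possible values of $\rho$. In place of the queries of Step 4, use entrywise sparsification (Achlioptas & McSherry, 2007) as follows. For each $\rho$, each pair of levels $(h,h')$, and each $(v,w)$ with $\tau_v\le mh/n$ and $\tau'_w\le mh'/n$, select and read $A_{vw}$ independently with probability
$$q_{hh'}=\min\{1,1/(\rho hh')\}.$$
No query depends on an answer. Each triple $(\rho,h,h')$ costs at most $m^2/\rho$ expected queries, so a budget of $O(\varepsilon^{-6}\ell^{15})$ suffices.

Once the answers determine $\rho$ and the levels, set $\tilde Y_{vw}=Y_{vw}/q_{h_vh_w}$ if $(v,w)$ was selected for $(\rho,h_v,h_w)$, and $\tilde Y_{vw}=0$ otherwise. Conditionally, the entries of $\tilde{\mathbf Y}-\mathbf Y$ are independent and centered. They have magnitude at most $\rho\sqrt{h_vh_w}/m\le1/m$ and variance at most $\rho/m^2$. Both dimensions are $O(m)$, so (5) gives $\|\tilde{\mathbf Y}-\mathbf Y\|\le C\eta\ell$ with probability at least $0.99$. By (4), the bound (8) remains valid with $\tilde{\mathbf Y}$ in place of $\mathbf Y$.

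*Subgraph version.* The proof of (8) used only $\max\{p,\varepsilon^2\}\le\rho\le1$. Skip Step 1, set $\rho=1$, and run the algorithm with $\varepsilon^2$ in place of $\varepsilon$. There are no tests, and (8) gives $|\hat g^2-g^2|\le C\varepsilon^2$. All queries lie among the $O(\varepsilon^{-4}\ell^6)$ nodes of $V_1\cup V_2$, which are chosen in advance.

In each version, the failure probabilities sum to less than $0.1$. □

### A.4. Proof for Theorem 2.6

*Proof.* *The path.* Let $\mathbf J_k$ be the adjacency matrix of the loopless path on $k\ge2$ nodes, and let $a_k$ be the first diagonal entry of $|\mathbf J_k|$. Then $0\le a_k\le1$, because the first diagonal entry of $\mathbf J_k^2$ is $1$.

With $t=\pi/(k+1)$, the eigenvalues are $2\cos(it)$ for $1\le i\le k$. The corresponding unit eigenvectors have squared first coordinates $2\sin^2(it)/(k+1)$. Since $4\cos x\sin^2x=\cos x-\cos3x$,
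$$a_k=\frac2{k+1}\sum_{1\le i\le k/2}(\cos it-\cos3it)=\frac1{k+1}\begin{cases}\csc\frac t2+\csc\frac{3t}2,&k\text{ even},\\[2pt]\cot\frac t2+\cot\frac{3t}2,&k\text{ odd}.\end{cases}$$
The last step uses $\frac12+\sum_{i=1}^M\cos ix=\frac{\sin((M+1/2)x)}{2\sin(x/2)}$.

On $(0,\pi)$, we have $\cot x\le1/x$ and $\csc x\ge1/x+x/6$. So $a_k\le\frac8{3\pi}$ for odd $k$, whereas $a_k\ge\frac8{3\pi}+(k+1)^{-2}$ for even $k$. In particular,
$$|a_{L+2}-a_{L+3}|\ge(L+4)^{-2}.\tag{9}$$

*Removing the noise.* Let $\mathbf f_{\rm in}$ and $\mathbf f_{\rm out}$ be the normalized indicators of $S$ and its complement. Let $\mathbf f_i$ have entries $z_v(i)/\sqrt r$ on $S$ and zero elsewhere. Write $\mathbf x\odot\mathbf y=\mathbf x\mathbf y^\top+\mathbf y\mathbf x^\top$. Given $S$ and the labels, $\mathbb E\mathbf W$ agrees off the diagonal with
$$\bar{\mathbf W}=\frac s2\mathbf f_{\rm in}\mathbf f_{\rm in}^\top+\beta\,\mathbf f_{\rm out}\odot\mathbf f_{\rm in}+\beta\Big(\mathbf f_{\rm out}\odot\mathbf f_0+\sum_{i=0}^{L-1+\theta}\mathbf f_i\odot\mathbf f_{i+1}\Big).$$
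The diagonal entries differ by at most $1/n$. The variances in each row of $\mathbf A$ sum to at most $r+2qn\le3r$, and $n\le r/b\le r^2$. By (5) and (3), with probability at least $0.999$,
$$\|\mathbf W-\bar{\mathbf W}\|\le Cs\sqrt{(\log r)/r}\le C\beta L^{-4}.$$

*Orthonormalization.* The vectors $\mathbf f_{\rm out},\mathbf f_{\rm in},\mathbf f_0$ are orthonormal. The Gram matrix of $\mathbf f_{\rm out},\mathbf f_{\rm in},\mathbf f_0,\dots,\mathbf f_{L+1}$ has expected squared Frobenius distance $O(L^2/r+e^{-L^4/2})=O(b^2L^{-7})$ from the identity. So it is within $b$ of the identity with probability at least $0.999$.

Project $\mathbf f_1,\dots,\mathbf f_{L+1}$ onto the orthogonal complement of the first three vectors, and replace the resulting matrix of columns by its polar factor. This changes that matrix by $O(b)$ in norm, and hence changes $\bar{\mathbf W}$ by $O(\beta b)$. We keep the same names for the new orthonormal vectors.

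*Separating the large eigenvalue.* In the basis $(\mathbf f_{\rm out},\mathbf f_{\rm in})$, the first two terms of $\bar{\mathbf W}$ form the matrix $\frac s2\left(\begin{smallmatrix}0&b\\b&1\end{smallmatrix}\right)$. Its eigenvalues are $O(\beta b)$ and $\lambda=\frac s2(1+O(b^2))$. Its unit eigenvectors $\mathbf f'_{\rm out},\mathbf f'_{\rm in}$ can be chosen within $O(b)$ of $\mathbf f_{\rm out},\mathbf f_{\rm in}$. Therefore
$$\|\mathbf W-\mathbf W^*\|\le C\beta L^{-4},\tag{10}$$
where
$$\mathbf W^*=\lambda\mathbf f'_{\rm in}\mathbf f_{\rm in}'^\top+\beta\Big(\mathbf f'_{\rm out}\odot\mathbf f_0+\sum_{i=0}^{L-1+\theta}\mathbf f_i\odot\mathbf f_{i+1}\Big).$$
This is an orthogonal direct sum of $\lambda$, $\beta\mathbf J_{L+2+\theta}$ and a zero block. Since $\mathbf u=\sqrt{1-s}\,\mathbf f_{\rm out}+\sqrt s\,\mathbf f_{\rm in}$ lies in the span of $\mathbf f'_{\rm out}$ and $\mathbf f'_{\rm in}$,
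$$g_\theta^2:=\Psi(\mathbf W^*,\mathbf u)=\lambda\langle\mathbf u,\mathbf f'_{\rm in}\rangle^2+\beta\langle\mathbf u,\mathbf f'_{\rm out}\rangle^2a_{L+2+\theta}.$$

The eigenvalue $\lambda$ and both inner products depend only on $s$ and $b$. The inner products are $\sqrt s+O(b)$ and $\sqrt{1-s}+O(b)$. Since $b\le s\le\frac12$, it follows that $s/2\le g_\theta\le2s$, and (9) gives $|g_0^2-g_1^2|\ge c\beta/L^2$.

Finally, $\beta\ge b^2/2$, so (4) and (10) give $|g(G)^2-g_\theta^2|\le C\beta/L^3$. Dividing these two estimates by $g_0+g_1$ and $g(G)+g_\theta$ respectively proves the theorem. □

### A.5. Proof for Theorem 2.7

We first bound a polynomial evaluated on adaptively chosen variables. Write $\xi^F=\prod_{e\in F}\xi_e$.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_N$, $N\ge2$, be independent and centered, with $|\xi_e|\le2$. An algorithm reveals some of them, one at a time, and $E$ is the set of revealed indices. Let $\mathcal F$ be a fixed family of $j$-element sets, $j\ge1$, with fixed coefficients $|c_F|\le1$. Suppose that $E$ always contains at most $\Gamma\ge1$ members of $\mathcal F$. Then*
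$$\mathbb E\Big|\sum_{F\in\mathcal F,\,F\subseteq E}c_F\xi^F\Big|\le2(40j\log N)^{j/2}\sqrt\Gamma.$$

*Proof.* Let $K=40j\log N$, and let $E_t=\{e_1,\dots,e_t\}$ be the first $t$ revealed indices. For a set $H$ with $|H|\le j$, define
$$P_H(t)=\sum_{F\in\mathcal F:\ H\subseteq F,\ F\setminus H\subseteq E_t}c_F\,\xi^{F\setminus H},$$
and let $\Gamma_H(t)\le N^j$ be the number of terms. If $|H|<j$, both quantities start at zero. They do not change when $e_t\in H$, and otherwise
$$P_H(t)-P_H(t-1)=\xi_{e_t}P_{H\cup\{e_t\}}(t-1),\qquad\Gamma_H(t)-\Gamma_H(t-1)=\Gamma_{H\cup\{e_t\}}(t-1).$$

Put
$$\sigma_H(t)=\sum_{i\le t,\ e_i\notin H}P_{H\cup\{e_i\}}(i-1)^2.$$
By Hoeffding's lemma, $\exp(\lambda P_H-2\lambda^2\sigma_H)$ is a supermartingale for every real $\lambda$. The maximal inequality gives, for each fixed $\nu>0$,
$$\Pr\big(\exists t:\ \sigma_H(t)\le\nu,\ P_H(t)^2>K\nu\big)\le2e^{-K/8}.$$
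Apply this to every $H$ with $|H|<j$ and every $\nu=K^{j-|H|-1}i$ with $i\in\{1,\dots,N^j\}$. With probability at least $1-2N^{-3j}$, none of these events occurs.

In that case, we claim that $P_H(t)^2\le K^{j-|H|}\Gamma_H(t)$ for all $H$ and $t$. This is clear for $|H|=j$. If it holds for sets of size $|H|+1$, the recursion for $\Gamma_H$ gives $\sigma_H(t)\le K^{j-|H|-1}\Gamma_H(t)$. Taking $i=\Gamma_H(t)$ proves the claim for $H$, the case $\Gamma_H(t)=0$ being trivial.

With $H=\emptyset$, the sum in the lemma is thus at most $K^{j/2}\sqrt\Gamma$ in absolute value. It never exceeds $(2N)^j$, so the remaining event contributes at most $1$ to the expectation. □

*Proof of Theorem 2.7.* The information given to the algorithm has the same law for all $\theta$. Given $S$ and the signs, it is independent of the other label coordinates and of the edges inside $S$. Fix this information and the algorithm's coins, and assume that no query is repeated.

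Nodes of $S$ with the same sign are exchangeable. Renaming them in order of first appearance, we may assume that all queries lie within a fixed set of at most $4Q$ nodes. The number $N$ of possible queries then satisfies $\log N\le CL$.

*The likelihood.* A transcript consists of the set $E$ of queried pairs and the answers $x_e\in\{\pm1\}$, where $1$ denotes an edge. For $F\subseteq E$, put
$$\mathcal L_F(z)=\prod_{e\in F}\frac{x_e}2\prod_{e\in E\setminus F}\frac{1+x_e\omega_e}2,\qquad\xi_e=\frac{x_e}{1+x_e\omega_e}.$$
The transcript has probability $p_\theta(E,x)=\mathbb E_z\mathcal L_\emptyset$, and $\mathcal L_F=\mathcal L_\emptyset\,\xi^F$. For every fixed $z$ in the support, $\mathcal L_\emptyset(z)$ sums to $1$ over the transcripts. Given $z$, the variables $\xi_e$ of all possible queries are independent, centered and bounded by $2$, and each determines its $x_e$.

A *trail* $\gamma=(v_0,\dots,v_j)$ is a walk with distinct edges. Write $\mathcal L_\gamma$ and $\xi^\gamma$ for the quantities attached to its edge set. Let $\boldsymbol\alpha_1$ be $b$ times the coordinate vector with index $L+1$, and define
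$$\boldsymbol\alpha_j=\mathbf B^{j-1}\boldsymbol\alpha_1,\qquad c_\gamma(z)=z_{v_0}(L)\,\langle\boldsymbol\alpha_j,\mathbf z_{v_j}\rangle.$$
Since $\mathbf B$ is tridiagonal and $\|\mathbf B\|\le2b$, for $j\le L$ we have
$$\alpha_j(0)=0,\qquad\|\boldsymbol\alpha_j\|\le(2b)^j,\qquad|c_\gamma|\le L^5(2b)^j.\tag{11}$$
Differentiating the likelihood gives
$$\partial_\theta\,p_\theta(E,x)=\sum_{\gamma\text{ of length }1\text{ in }E}\mathbb E_z[c_\gamma\mathcal L_\gamma],\tag{12}$$
where both orientations of each edge are counted.

*Extending a trail.* If $Z$ is standard normal conditioned on $[-L^2,L^2]$, integration by parts gives
$$\mathbb E[Zf(Z)]=\mathbb Ef'(Z)-\varphi\,\big(f(L^2)-f(-L^2)\big),$$
where $\varphi\le e^{-L^4/2}$ is the density of $Z$ at $L^2$. Also,
$$\nabla_{\mathbf z_v}\mathcal L_F=\sum_{w:\ vw\in E\setminus F}\mathbf B\mathbf z_w\,\mathcal L_{F\cup\{vw\}}.$$
Let $\gamma$ have length $j<L$ and $v_j\ne v_0$. By (11), $\langle\boldsymbol\alpha_j,\mathbf z_{v_j}\rangle$ involves only the continuous coordinates of $\mathbf z_{v_j}$. Integrating by parts in each of them yields
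$$\mathbb E_z[c_\gamma\mathcal L_\gamma]=\sum_{\gamma'}\mathbb E_z[c_{\gamma'}\mathcal L_{\gamma'}]+\text{boundary terms},\tag{13}$$
where $\gamma'$ runs over the trails in $E$ that extend $\gamma$ by one edge at $v_j$.

Apply (13) repeatedly to (12), stopping a trail when it first returns to $v_0$ or reaches length $L$. Call such trails *terminal*. Whether a trail is terminal does not depend on $E$.

To bound the boundary terms, fix a trail, a coordinate, and an endpoint $\pm L^2$. Since $|\mathcal L_\gamma|\le2^L\mathcal L_\emptyset$, the absolute values of the corresponding terms, summed over all transcripts, total at most $L^22^L\varphi$. There are at most $2(L+1)L(4Q)^L=e^{O(L^2)}$ such choices, so all boundary terms together contribute at most $e^{-L}$. Thus
$$\sum_{(E,x)}|\partial_\theta\,p_\theta(E,x)|\le\mathbb E\Big|\sum_{\gamma\text{ terminal in }E}c_\gamma\,\xi^\gamma\Big|+e^{-L},\tag{14}$$
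where the expectation is over the labels and the transcript under $\mathcal P_\theta$.

*Counting trails.* The adjacency matrix of the query graph $E$ has Frobenius norm at most $\sqrt{2Q}$ and at most $2Q$ nonzero rows. Hence $E$ has at most $(2Q)^{j/2}$ closed walks of length $j\ge3$, and at most $2Q(2Q)^{L/2}$ walks of length $L$.

Condition on $z$. Split the terminal trails into the closed ones of each length $3\le j\le L$ and the open ones of length $L$. Within each class, group the trails by edge set. A set of $j$ edges supports at most $2\cdot j!\le2L^j$ trails, so by (11) its coefficient is at most $2L^5(2bL)^j$ in absolute value.

Apply Lemma A.1 to each class, using $j\log N\le CL^2$. The expectation in (14) is at most
$$CL^5\Big(\sum_{j=3}^L\zeta^j+\sqrt Q\,\zeta^L\Big),\qquad\text{where }\zeta=CL^2bQ^{1/4}\le C/L^2.$$
Since $\sqrt Q\le e^{2L}$, this is at most $C/L$, uniformly in $\theta$. Integrating (14) over $\theta\in[0,1]$ and averaging over the fixed information and coins completes the proof. □

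### A.6. Proof for Corollary 2.8

*Proof.* In both constructions of Section A.1 that use $\mathcal P_\theta$, we have $\operatorname{rank}\mathbf W^*\le L+4\le\log T\le d$. By (10), the $(d+1)$-st singular value of $\mathbf W$ is at most $C\beta L^{-4}$. Truncating $|\mathbf W|$ to rank $d$ changes $g^2$ by at most this amount, so Theorem 2.6 holds for the truncated value with the same $g_0$ and $g_1$. The matrix of $K_n$ has rank one and is unaffected. The adaptive and non-adaptive arguments of Section A.1 therefore apply unchanged. □
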